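\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\large\textbf{A dimension-free entropy formula for the quadratic Wasserstein metric, with applications to matching and quantization}}

\vspace{5mm}

{\footnotesize \textbf{Keywords:} optimal transportation, smoothing inequality, relative entropy,\\ heat trace, homogeneous space, empirical measure, covering radius}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{abstract}
Smoothing inequalities bound the Wasserstein distance of a measure from the uniform distribution in terms of its evolution under the heat flow. We prove one that is sharp for every measure and in every dimension. On a compact Lie group, on any of its homogeneous quotients and on Gaussian space, the squared $W_2$ distance from equilibrium equals the time integral of the relative entropy along the heat flow, up to a universal factor. On an arbitrary compact manifold the same holds with a factor depending on the manifold. We deduce formulas in terms of the Laplace spectrum alone, again with universal constants, for the mean cost of matching $N$ random points and for the optimal $N$-point quantization error on such homogeneous spaces. They are valid for all $N \ge 1$, and the matching upper bound extends to weakly dependent samples and random walks. In particular, the spectrum determines the diameter, and the theta series of a lattice determines its covering radius, up to a universal factor.
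\end{abstract}

\section{Introduction}

Let $M$ be a compact, connected Riemannian manifold of dimension $d \ge 1$ without boundary, and let $\sigma$ be its volume measure, normalized to have mass one. The optimal matching problem asks how far the empirical measure $\mu_N=N^{-1}\sum_{n=1}^N \delta_{X_n}$ of a sample is from $\sigma$. For independent uniform points on a fixed manifold,
\begin{equation}\label{classical}
\E W_2^2(\mu_N,\sigma) \asymp \left\{ \begin{array}{ll} N^{-1} & \textrm{if } d=1, \\ N^{-1}\log N & \textrm{if } d=2, \\ N^{-2/d} & \textrm{if } d \ge 3 \end{array} \right.
\end{equation}
as $N \to \infty$. These rates go back to work of Ajtai, Koml\'os, Tusn\'ady \cite{AKT} and Talagrand \cite{TA1} on the cube. For results on the limiting constants see \cite{AST,AGGT,GT}.

A flexible way to prove the upper bounds is to smooth the measure with the heat kernel and then linearize the transport problem \cite{AST,BL,BST}. Borda \cite{BOR} formulated this method as a Berry--Esseen inequality. Under nonnegative Ricci curvature it states that for every probability measure $\mu$ and every $t>0$,
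\begin{equation}\label{borda}
W_2(\mu,\sigma) \le (dt)^{1/2} + 2\left( \sum_{k=1}^{\infty} \frac{e^{-\lambda_k t}}{\lambda_k} |\widehat{\mu}(k)|^2 \right)^{1/2},
\end{equation}
where $\lambda_k$ are the Laplace eigenvalues and $\widehat{\mu}(k)$ the Fourier coefficients. He used it to show that weakly dependent samples and random walks with a spectral gap also satisfy the upper bounds in \eqref{classical}. Borda and Cuenin \cite{BC} have since proved inequalities of this type for $W_p$.

Inequality \eqref{borda} has two limitations. It has no converse, because it smooths all parts of $\mu$ at the same scale. For example, if $d \ge 3$ and $\mu=(1-\varepsilon)\sigma+\varepsilon\delta_x$, then $W_2^2(\mu,\sigma)$ is of order $\varepsilon^{1+2/d}$, while the best choice of $t$ gives only $\varepsilon^{4/d}$. It also charges for diffusion in all $d$ directions, whether or not $\mu$ needs smoothing in them. This matters when the dimension grows together with the sample.

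In this paper we remove both limitations. Let $P_t=e^{t\Delta}$ be the heat semigroup, let $\Ent$ denote relative entropy with respect to $\sigma$, and set
\[ J(\mu) = \int_0^{\infty} \Ent(P_t\mu) \dd t . \]
A \textit{normal homogeneous space} is a quotient of a compact, connected Lie group by a closed subgroup, with the metric induced by a bi-invariant metric on the group. Examples include the groups themselves, all flat tori, spheres, Grassmannians and all other compact symmetric spaces.

\begin{thm}\label{mainthm} Let $M$ be a normal homogeneous space. For every probability measure $\mu$ on $M$,
\[ 2J(\mu) \le W_2^2(\mu,\sigma) \le 24 J(\mu) . \]
If $M$ is a flat torus, then $24$ can be replaced by $10$.
\end{thm}

\begin{thm}\label{gaussthm} Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $P_t$ be the Ornstein--Uhlenbeck semigroup. For every probability measure $\mu$ on $\R^d$ with a finite second moment,
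\[ 2\int_0^{\infty} \Ent(P_t\mu \mid \gamma) \dd t \le W_2^2(\mu,\gamma) \le 10 \int_0^{\infty} \Ent(P_t\mu \mid \gamma) \dd t . \]
\end{thm}

\noindent The lower bounds follow at once from the known evolution variational inequality for the heat flow \cite{AGS,DS,ER}. Our contribution is the upper bounds, which we have not found in the literature even with constants depending on the dimension. The numerical constants are not claimed to be optimal.

The closest earlier results are Talagrand's inequality $W_2^2(\mu,\gamma) \le 2\,\Ent(\mu \mid \gamma)$ from \cite{TA2}, and the estimate $W_2(\mu,\gamma) \le \int_0^\infty I(t)^{1/2} \dd t$ of Otto and Villani \cite{OV}, where $I(t)=-\frac{\mathrm{d}}{\mathrm{d}t}\Ent(P_t\mu \mid \gamma)$ is the Fisher information. The integral in Theorem \ref{gaussthm} equals $\int_0^\infty tI(t) \dd t$. It is at most $\frac12 \Ent(\mu \mid \gamma)$ by the exponential decay of entropy, and at most $\frac12 (\int_0^\infty I(t)^{1/2} \dd t)^2$ since $I$ decreases. Theorem \ref{gaussthm} therefore contains both results up to a constant. The Otto--Villani estimate adds up the distances travelled during the dyadic time intervals. Our theorem says that it is enough to add up their squares, and that nothing more can be gained.

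Properties of entropy now pass to $W_2$ at the price of a universal factor. For instance, the relative entropy of a normalized sum of centered i.i.d.\ vectors decreases with the number of terms \cite{ABBN,MG}, and forming such sums commutes with $P_t$. Hence along the central limit theorem $W_2^2(\cdot,\gamma)$ never exceeds five times an earlier value, although it need not be monotone \cite{SST}.

If the constants may depend on the space, then homogeneity is not needed, and the reference measure need not be uniform.

\begin{thm}\label{generalthm} Let $M$ be any compact, connected Riemannian manifold without boundary, and let $\mu,\nu$ be probability measures on $M$ such that $K^{-1}\sigma \le \nu \le K\sigma$. Then
\[ C^{-1} \int_0^{\infty} \Ent(P_t\mu \mid P_t\nu) \dd t \le W_2^2(\mu,\nu) \le C \int_0^{\infty} \Ent(P_t\mu \mid P_t\nu) \dd t \]
with a constant $C$ depending only on $M$ and $K$. On normal homogeneous spaces $C$ depends only on $K$.
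\end{thm}

For the rest of the introduction, $M$ is a normal homogeneous space. The entropy of a density is at most the logarithm of its squared $L^2$-norm, so Theorem \ref{mainthm} yields
\begin{equation}\label{logBE}
W_2^2(\mu,\sigma) \le 12 \int_0^{\infty} \log \left( 1+\sum_{k=1}^{\infty} e^{-\lambda_k t} |\widehat{\mu}(k)|^2 \right) \mathrm{d}t ,
\end{equation}
with $5$ in place of $12$ on flat tori. This Berry--Esseen inequality involves neither the dimension nor a free parameter, and it implies \eqref{borda} on these spaces up to a universal factor (see Section \ref{proofsection}).

We show that \eqref{logBE} is always sharp for random points. For real $N>0$ let
\[ \mathcal{L}(N) = \int_0^{\infty} \log \left( 1+\frac{1}{N}\sum_{k=1}^{\infty} e^{-\lambda_k t} \right) \mathrm{d}t . \]
The mixing coefficient $\beta$ and the operator norm $q(\nu)$ below are defined in Section \ref{notationsection}.

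\begin{thm}\label{empiricalthm} Let $M$ be a normal homogeneous space, and let $N \ge 1$ be an integer.
\begin{enumerate}
\item[(i)] If $X_1,\dots,X_N$ are independent with distribution $\sigma$, then
\[ \tfrac14 \mathcal{L}(N) \le \E W_2^2(\mu_N,\sigma) \le 12 \mathcal{L}(N) . \]
\item[(ii)] If each $X_n$ has distribution $\sigma$ and $\sum_{1 \le m<n \le N} \beta(X_m,X_n) \le BN$, then
\[ \E W_2^2(\mu_N,\sigma) \le 12 \mathcal{L}\left( \frac{N}{1+4B} \right) . \]
\item[(iii)] Let $M$ be a group, and let $X_n=Y_1 \cdots Y_n$, where the $Y_n$ are independent with distributions $\nu_n$. If $\sum_{1 \le m<n \le N} q(\nu_{m+1} * \cdots * \nu_n) \le BN$, then
\[ \E W_2^2(\mu_N,\sigma) \le 12 \mathcal{L}\left( \frac{N}{1+2B} \right) . \]
\end{enumerate}
\end{thm}

\noindent On a fixed manifold, Weyl's law turns (i) into the three cases of \eqref{classical}. The formula is equally valid when $N$ is small compared with the dimension, and when $M$ has many different length scales. The hypotheses in (ii) and (iii) are those of \cite{BOR}, where the estimates for $d \ge 3$ contain unspecified constants depending on the space. As $\mathcal{L}(N/a) \le a\mathcal{L}(N)$ for $a \ge 1$, the cost of a random walk in (iii) is at most $48(1+2B)$ times that of an independent sample, on every group and for every $N$.

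Our last result concerns the best possible $N$ points. Let $r_N$ be the least radius for which $N$ closed balls can cover $M$, and put
\[ Z(t)=\sum_{k=0}^{\infty} e^{-\lambda_k t}, \qquad \mathcal{Q}(N) = \int_0^{\infty} \max \left\{ \log \frac{Z(t)}{N}, 0 \right\} \mathrm{d}t . \]

\begin{thm}\label{quantthm} There is a universal constant $C$ such that for every normal homogeneous space $M$ and every integer $N \ge 1$,
\[ \tfrac12 \mathcal{Q}(N) \le \inf_{|\mathrm{supp}\,\nu| \le N} W_2^2(\nu,\sigma) \le r_N^2 \le C \mathcal{Q}(N) . \]
Moreover,
\begin{equation}\label{diameter}
\frac12 \int_0^{\infty} \log Z(t) \dd t \le (\mathrm{diam}\, M)^2 \le 48 \int_0^{\infty} \log Z(t) \dd t ,
\end{equation}
with $20$ in place of $48$ on flat tori.
\end{thm}

\noindent For comparison, the estimates of Cheng \cite{CH} and Li \cite{LI} for the first eigenvalue determine the diameter up to a factor of order $d$. If $\Lambda \subset \R^d$ is a lattice with dual $\Lambda^*$, then the diameter of $\R^d/\Lambda$ is the covering radius $\mathrm{cov}(\Lambda)$, and \eqref{diameter} becomes a transference theorem:
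\begin{equation}\label{lattice}
\frac{\pi}{5}\, \mathrm{cov}(\Lambda)^2 \le \int_0^{\infty} \log \left( \sum_{\xi \in \Lambda^*} e^{-\pi t |\xi|^2} \right) \mathrm{d}t \le 8\pi\, \mathrm{cov}(\Lambda)^2 .
\end{equation}
Gaussian sums were used by Banaszczyk \cite{BA} to compare $\mathrm{cov}(\Lambda)$ with the shortest dual vector, where a factor of order $d$ is unavoidable. They lead to estimates within polylogarithmic factors in \cite{DR,RS}. A different characterization within a constant factor, through the canonical filtration of $\Lambda$, follows from work of Dadush \cite{DA} and the solution of the slicing problem \cite{KL}. By \eqref{lattice}, the lengths of the dual vectors already suffice: two lattices with the same theta series have covering radii within a factor $\sqrt{40}$ of each other.

Like the arguments of Bobkov, Gentil and Ledoux \cite{BGL}, our proof of Theorem \ref{mainthm} combines Kantorovich duality with the Hopf--Lax operator, and it uses Jacobi fields in the manner of Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite{CMS}. The new ingredient is the choice of test function. We multiply a Kantorovich potential by a constant less than one, let it diffuse three times as fast as the measure, and only then apply the Hopf--Lax operator. For the resulting function $u_t$, the quantity $(\partial_t+\Delta)u_t$ is bounded below by a multiple of the logarithm of a Jacobian. Integrals of the latter are controlled by entropy, with no loss in the dimension.

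\section{Notation}\label{notationsection}

We write $\rho$ for the geodesic distance on $M$ and $\mathcal{P}(M)$ for the set of Borel probability measures. The number $W_2^2(\mu,\nu)$ is the minimum of $\int \rho^2$ over all couplings of $\mu$ and $\nu$. For bounded continuous functions put
\[ \varphi^*(x)=\sup_y \left\{ \varphi(y)-\tfrac12 \rho(x,y)^2 \right\}, \qquad Qf(y)=\inf_x \left\{ f(x)+\tfrac12 \rho(x,y)^2 \right\} . \]
Kantorovich duality \cite[Theorem 5.10]{VI} states, on $M$ as well as on $\R^d$, that
\begin{equation}\label{duality}
\frac12 W_2^2(\mu,\nu) = \sup_{\varphi} \left\{ \int \varphi \dd\mu - \int \varphi^* \dd\nu \right\},
\end{equation}
where $\varphi$ ranges over the bounded continuous functions.

Let $\phi_0=1,\phi_1,\dots$ be a real orthonormal basis of $L^2(M,\sigma)$ with $\Delta\phi_k=-\lambda_k\phi_k$, and let $\widehat{\mu}(k)=\int \phi_k \dd\mu$. The heat kernel with respect to $\sigma$ is $p_t(x,y)=\sum_{k \ge 0} e^{-\lambda_k t}\phi_k(x)\phi_k(y)$. The measure $P_t\mu$ has density $\int p_t(x,\cdot) \dd\mu(x)$, and we use the same symbol for the density. On a homogeneous space $p_t(x,x)$ does not depend on $x$, so by the Cauchy--Schwarz inequality
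\begin{equation}\label{diagonal}
p_t(x,x)=Z(t), \qquad |p_t(x,y)-1| \le Z(t)-1 .
\end{equation}
The Ornstein--Uhlenbeck semigroup is $P_tf(x)=\int f(e^{-t}x+\sqrt{1-e^{-2t}}\,z) \dd\gamma(z)$, with generator $L=\Delta-x\cdot\nabla$.

The relative entropy is $\Ent(\mu \mid \nu)=\int \log (\mathrm{d}\mu/\mathrm{d}\nu) \dd\mu$ if $\mu$ is absolutely continuous with respect to $\nu$, and $\infty$ otherwise. Thus $\Ent(\mu)=\Ent(\mu \mid \sigma)$. Jensen's inequality gives
\begin{equation}\label{gibbs}
\int g \dd\mu \le \Ent(\mu \mid \nu) \qquad \textrm{whenever } \int e^g \dd\nu=1,
\end{equation}
and
\begin{equation}\label{renyi}
\Ent(P_t\mu) \le \log \| P_t\mu \|_{L^2(\sigma)}^2 = \log \left( 1+\sum_{k=1}^{\infty} e^{-2\lambda_k t}|\widehat{\mu}(k)|^2 \right) .
\end{equation}

We shall use two known consequences of a curvature bound. If $\mathrm{Ric} \ge -a$ with $a \ge 0$, then the evolution variational inequality \cite{DS,ER} says that $W_2^2(P_t\mu,\sigma)$ is locally absolutely continuous in $t>0$, and that for almost every $t$,
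\begin{equation}\label{evi}
\frac{\mathrm{d}}{\mathrm{d}t} W_2^2(P_t\mu,\sigma) \le a W_2^2(P_t\mu,\sigma) - 2\,\Ent(P_t\mu) .
\end{equation}
The same holds with $a=0$ for the Ornstein--Uhlenbeck semigroup and $\gamma$ \cite[Chapter 11]{AGS}. If $\mathrm{Ric} \ge 0$, then every smooth $f>0$ satisfies the local logarithmic Sobolev inequality \cite[Theorem 5.5.2]{BAK}
\begin{equation}\label{lsi}
P_t(f\log f)-P_tf \log P_tf \le t P_t\left( |\nabla f|^2/f \right) .
\end{equation}
Normal homogeneous spaces have nonnegative sectional curvature. For this and the other standard facts of Riemannian geometry used below, see \cite{BE,CE}.

Finally, $\beta(X,Y)$ is the largest difference between the masses given to a Borel set by the law of $(X,Y)$ and by the product of its marginals. On a group, $q(\nu)$ is the norm of the operator $T_\nu f(x)=\int f(xy) \dd\nu(y)$ on the mean zero functions in $L^2(\sigma)$.

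\section{A two-sided smoothing inequality for $W_2$}

The upper bounds in Theorems \ref{mainthm} and \ref{gaussthm} are the limiting case of the following estimate for the cost of smoothing. It takes over the role of the term $(dt)^{1/2}$ in \eqref{borda}.

\begin{thm}\label{dispersionthm} Let $M$ be a normal homogeneous space. For every $\mu \in \mathcal{P}(M)$ and $T>0$,
\[ W_2^2(\mu,P_{4T}\mu) \le 24 \int_0^T \Ent(P_t\mu) \dd t . \]
On flat tori, and in the setting of Theorem \ref{gaussthm}, the same holds with the constant $10$.
\end{thm}

\subsection{A Jacobian estimate}

In this subsection $(\theta,\omega)$ is one of the two pairs $(4/5,0)$ and $(1/3,\pi/3)$. Inequalities between symmetric matrices are in the sense of quadratic forms.

\begin{lem}\label{riccatilem} Let $R(s)$, $0 \le s \le 1$ be a continuous family of symmetric $d \times d$ matrices with $R(s) \le \omega^2 I$. Let $A$ solve $A''+RA=0$ with $A(0)=I$, where $A'(0)$ is symmetric and $A'(0) \ge -\theta I$. Then $\det A>0$ on $[0,1]$. Put $U=A'A^{-1}$ and
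\[ D = 3\,\tr U(0)+\tr U(1)-4\log\det A(1) . \]
\begin{enumerate}
\item[(i)] If $R$ is constant and $R \ge 0$, then $D \ge 0$.
\item[(ii)] If $\| R(s) \|_{\mathrm{op}} \le r \le 1/9$ for all $s$, then $D \ge -3dr$.
\end{enumerate}
\end{lem}

\begin{proof} Let $j$ solve $j''+\omega^2j=0$, $j(0)=1$, $j'(0)=-\theta$. In the two cases,
\[ j(s)=1-\frac{4s}{5} \qquad \textrm{and} \qquad j(s)=\cos\frac{\pi s}{3}-\frac{1}{\pi}\sin\frac{\pi s}{3} . \]
Both functions are positive on $[0,1]$. The function $h=-j'/j$ satisfies
\[ h(0)=\theta, \qquad h'=h^2+\omega^2=(\theta^2+\omega^2)j^{-2} . \]

As long as $A$ is invertible, $U$ is symmetric and $U'=-U^2-R$. Consequently $V=U+hI$ satisfies
\[ V'=HV+VH+(\omega^2I-R), \qquad \textrm{where } H=\tfrac12 (hI-U) . \]
If $\Gamma'=H\Gamma$ and $\Gamma(0)=I$, then $\Gamma^{-1}V(\Gamma^{-1})^{\top}$ has a positive semidefinite derivative. Since $V(0) \ge 0$, we get
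\begin{equation}\label{Ulower}
U(s) \ge -h(s)I .
\end{equation}
Therefore $\det A(s)=\exp\int_0^s \tr U \ge j(s)^d$, and $A$ stays invertible on all of $[0,1]$. Integration by parts gives
\begin{equation}\label{Dformula}
D=\int_0^1 (4s-3)\,\tr U'(s) \dd s = -\int_0^1 (4s-3)\,\tr (U^2+R) \dd s .
\end{equation}

We claim that every $C^1$ function $w \ge 0$ with $w' \le 2hw$ satisfies
\begin{equation}\label{weight}
\int_0^1 (4s-3)w(s) \dd s \le 0 .
\end{equation}
Indeed, $wj^2$ is nonincreasing. If $c \ge 0$ is its value at $s=3/4$, then $(4s-3)w \le c(4s-3)j^{-2}$ on $[0,1]$. It is thus enough to check that
\[ \int_0^1 (4s-3)h'(s) \dd s = h(1)+3\theta+4\log j(1) \]
is negative. In the first case it equals $32/5-4\log 5<0$. In the second case $0.224<j(1)<0.225$ and $-j'(1)<1.074$, so it is less than $4.8+1-5.96<0$. This proves \eqref{weight}.

For (i), take $w=\tr(U^2+R)$. As $U^2+R \ge 0$, inequality \eqref{Ulower} gives
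\[ w'=-2\,\tr\big( U(U^2+R) \big) \le 2hw , \]
and $D \ge 0$ follows from \eqref{Dformula} and \eqref{weight}.

For (ii), take $w=\tr U^2+dr$. If $\eta_1,\dots,\eta_d$ are the eigenvalues of $U$, then
\[ w' \le 2\sum_{i=1}^d \left( -\eta_i^3+r|\eta_i| \right) \le 2h\sum_{i=1}^d (\eta_i^2+r) = 2hw . \]
For $\eta_i \le 0$ we used \eqref{Ulower}, and for $\eta_i>0$ we used $r\eta_i-\eta_i^3 \le r^{3/2} \le r/3 \le hr$. Since $|\tr(U^2+R)-w| \le 2dr$ and $\int_0^1 |4s-3| \dd s=5/4$, the claim follows in the same way.
\end{proof}

Now let $M$ be any compact, connected Riemannian manifold, and let $f \in C^\infty(M)$. For $x \in M$ consider the geodesic $c_x(s)=\exp_x(s\nabla f(x))$. Let $R_x(s)$ be the matrix of the Jacobi operator $Y \mapsto \mathrm{Riem}(Y,\dot c_x)\dot c_x$ in a parallel orthonormal frame along $c_x$. We call $f$ \textit{admissible} if $\nabla^2f(x) \ge -\theta I$ and $R_x(s) \le \omega^2I$ for all $x$ and all $0 \le s \le 1$. In this case $A_x$, $U_x$ and $D(x)$ denote the objects of Lemma \ref{riccatilem} for $R=R_x$ and $A'(0)=\nabla^2f(x)$.

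\begin{lem}\label{hopflaxlem} If $f$ is admissible, then $\Psi(x)=c_x(1)$ is a diffeomorphism of $M$, and
\begin{equation}\label{Qformula}
Qf(\Psi(x))=f(x)+\tfrac12 |\nabla f(x)|^2 .
\end{equation}
There is a smooth function $g$ with $\int e^g \dd\sigma=1$ such that
\begin{equation}\label{pointwise}
3\Delta f(x)+(\Delta Qf)(\Psi(x)) = D(x)-4g(\Psi(x)) .
\end{equation}
If $f_t$ is a family of admissible functions which is smooth in $(t,x)$, then $Qf_t$ is jointly smooth as well, and
\begin{equation}\label{envelope}
(\partial_t Qf_t)(\Psi_t(x))=\partial_tf_t(x) .
\end{equation}
\end{lem}

\begin{proof} The differential of $\Psi$ at $x$ has matrix $A_x(1)$, which is invertible. Hence $\Psi$ is a covering map. Being homotopic to the identity, it is surjective on fundamental groups, so it has only one sheet.

Let $x$ attain the infimum defining $Qf(y)$, and write $y=\exp_xv$ with $|v|=\rho(x,y)$. The first variation formula gives
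\begin{equation}\label{firstvariation}
\tfrac12 \rho(\exp_xz,y)^2 \le \tfrac12 |v|^2-\langle v,z \rangle+o(|z|) \qquad \textrm{as } z \to 0 .
\end{equation}
By minimality, $\nabla f(x)=v$. Thus $x=\Psi^{-1}(y)$, which proves \eqref{Qformula} and the smoothness of $Qf$. Applying \eqref{firstvariation} at the other end of the geodesic, we find $(\nabla Qf)(\Psi(x))=\dot c_x(1)$. Differentiation with respect to $x$ shows that the Hessian of $Qf$ at $\Psi(x)$ is $A_x'(1)A_x(1)^{-1}=U_x(1)$. Define $g$ by $g(\Psi(x))=-\log\det A_x(1)$. Then \eqref{pointwise} is the definition of $D(x)$, and $\int e^g \dd\sigma=1$ by the change of variables $y=\Psi(x)$.

Joint smoothness follows from \eqref{Qformula} and the inverse function theorem. For fixed $t$, $x$ and $y=\Psi_t(x)$, the nonnegative function $t' \mapsto f_{t'}(x)+\frac12\rho(x,y)^2-Qf_{t'}(y)$ vanishes at $t'=t$. So does its derivative, which is \eqref{envelope}.
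\end{proof}

\subsection{Proof of Theorem \ref{dispersionthm}}

\begin{proof}[Proof for groups] Let $M=G$ be a group with Lie algebra $\mathfrak{g}$ and identity $e$. Take $(\theta,\omega)=(4/5,0)$ if $G$ is a torus, and $(\theta,\omega)=(1/3,\pi/3)$ otherwise. Fix a continuous function $\varphi$, and set
\[ \psi=\varphi^*, \qquad f_t=\theta P_{3t}\psi, \qquad u_t=Qf_t \qquad (t>0). \]

We first show that $f_t$ is admissible. Identify all tangent spaces with $\mathfrak{g}$ by left translation. The geodesics are the curves $x\exp(sX)$. The Jacobi operator along such a curve is parallel, and at $s=0$ it equals $-\frac14 \mathrm{ad}_X^2 \ge 0$. The Lipschitz function $\psi$ has the following two properties.
\begin{enumerate}
\item[(a)] For all $x$ and $X$, the function $s \mapsto \psi(x\exp(sX))+s^2|X|^2/2$ is convex. By Toponogov's theorem this holds for each of the functions $-\rho(\cdot,y)^2/2$, and it passes to suprema.
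\item[(b)] At every point $x$ where $\psi$ is differentiable, $\| \mathrm{ad}_{\nabla\psi(x)} \|_{\mathrm{op}} \le 2\pi$. To see this, let $y$ attain the supremum defining $\psi(x)$, and write $y=\exp_xv$ with $|v|=\rho(x,y)$. By \eqref{firstvariation}, $\nabla\psi(x)=v$. An eigenvalue $\kappa^2$ of $-\frac14\mathrm{ad}_v^2$ with $\kappa>\pi$ would produce a conjugate point at time $\pi/\kappa<1$, which is impossible on a minimizing geodesic.
\end{enumerate}
Both properties are preserved by left translations and by averaging. Since $P_t\psi(x)=\int \psi(zx)p_t(e,z) \dd\sigma(z)$, they hold for $P_t\psi$. Hence $\nabla^2f_t \ge -\theta I$, and the matrices $R_x$ associated with $f_t$ are constant in $s$ and satisfy $0 \le R_x \le \theta^2\pi^2I$. On a torus they vanish. So $f_t$ is admissible, and Lemma \ref{riccatilem} (i) applies.

Let $g_t$ be the function which Lemma \ref{hopflaxlem} associates with $f_t$. As $\partial_tf_t=3\Delta f_t$, formulas \eqref{pointwise} and \eqref{envelope} give
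\begin{equation}\label{key}
(\partial_t+\Delta)u_t \ge -4g_t .
\end{equation}
By \eqref{gibbs}, the function $F(t)=\int u_t \dd P_t\mu$ therefore satisfies
\[ F'(t)=\int (\partial_t+\Delta)u_t \dd P_t\mu \ge -4\,\Ent(P_t\mu) . \]
As $t \to 0$, $u_t$ tends to $Q(\theta\psi)$ uniformly. Since $\theta \le 1$, we have $Q(\theta\psi) \ge \theta Q\psi \ge \theta\varphi$. At the other endpoint we use $u_T \le f_T$. Thus
\[ F(0^+) \ge \theta\int \varphi \dd\mu, \qquad F(T) \le \theta\int \psi \dd P_{4T}\mu , \]
and we conclude that
\[ \int \varphi \dd\mu-\int \varphi^* \dd P_{4T}\mu \le \frac{4}{\theta}\int_0^T \Ent(P_t\mu) \dd t . \]
By \eqref{duality}, the theorem holds with the constant $8/\theta$, which is $10$ or $24$.
\end{proof}

\begin{proof}[Proof for quotients] Let $M=G/G_0$. The projection $G \to M$ is a Riemannian submersion with totally geodesic fibers. It is therefore $1$-Lipschitz and intertwines the two heat semigroups, and it maps the Haar measure to $\sigma$. Let $\widetilde{\mu}$ be the lift of $\mu$ which is invariant under right multiplication by $G_0$. Then $P_t\widetilde{\mu}$ is the invariant lift of $P_t\mu$. Hence $\Ent(P_t\widetilde{\mu})=\Ent(P_t\mu)$ and $W_2(\mu,P_{4T}\mu) \le W_2(\widetilde{\mu},P_{4T}\widetilde{\mu})$, so the claim follows from the case of groups.
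\end{proof}

\begin{proof}[Proof for Gaussian space] Let $\varphi$ be bounded and continuous. Then $\psi=\varphi^*$ is bounded and Lipschitz, and $\psi+|x|^2/2$ is convex. Define $f_t$ and $u_t$ as before, with $\theta=4/5$. The explicit formula for $P_t$ shows that $\nabla^2f_t \ge -\theta I$. Write $v=\nabla f_t(x)$. The map $\Psi_t(x)=x+v$ is the gradient of a smooth, strongly convex function, hence a diffeomorphism of $\R^d$. As in Lemma \ref{hopflaxlem}, at the point $\Psi_t(x)$ we have
\[ \partial_tu_t=3Lf_t(x), \qquad \nabla u_t=v, \qquad \nabla^2u_t=U(1), \]
where now $A(s)=I+s\nabla^2f_t(x)$. Lemma \ref{riccatilem} (i) with $R=0$ gives
\[ \begin{split} (\partial_t+L)u_t(\Psi_t(x)) &= 3\,\tr U(0)+\tr U(1)-4x\cdot v-|v|^2 \\ &\ge 4\left( \log\det A(1)-x\cdot v-\tfrac12|v|^2 \right) =: -4g_t(\Psi_t(x)) . \end{split} \]
The expression in parentheses is the logarithm of the Jacobian of $\Psi_t$ with respect to $\gamma$, so $\int e^{g_t} \dd\gamma=1$. This is the analogue of \eqref{key}.

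For $t$ in a compact subset of $(0,\infty)$, the functions $u_t$, $\nabla u_t$, $\nabla^2u_t$ are bounded, while $\partial_tu_t$ and $g_t$ grow at most linearly. It\^o's formula thus justifies the differentiation of $F$. As $t \to 0$, $u_t \to Q(\theta\psi)$ boundedly and locally uniformly. The proof ends as it did for groups.
\end{proof}

\subsection{Proof of Theorems \ref{mainthm}, \ref{gaussthm} and \ref{generalthm}}\label{proofsection}

\begin{proof}[Proof of Theorems \ref{mainthm} and \ref{gaussthm}] For the upper bounds, let $T \to \infty$ in Theorem \ref{dispersionthm}. For the lower bounds, integrate \eqref{evi} with $a=0$ over $(0,\infty)$.
\end{proof}

Inequality \eqref{logBE} follows from Theorem \ref{mainthm} and \eqref{renyi}. To compare it with \eqref{borda}, put $S(t)=\sum_{k \ge 1} e^{-\lambda_kt}|\widehat{\mu}(k)|^2$, so that $1+S(t)=\iint p_t \dd\mu \dd\mu$. By the Li--Yau inequality \cite{LY}, $t^{d/2}p_t(x,y)$ is nondecreasing in $t$. Hence $\log(1+S(s)) \le \frac d2 \log(2t/s)+S(2t)$ for $s \le 2t$, and since $S$ is nonincreasing,
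\[ \int_0^\infty \log(1+S(s)) \dd s \le dt+2\int_t^\infty S(s) \dd s = dt+2\sum_{k=1}^\infty \frac{e^{-\lambda_kt}}{\lambda_k}|\widehat{\mu}(k)|^2 . \]

In the rest of this section $M$ is an arbitrary compact, connected Riemannian manifold, and $C$ denotes constants depending only on $M$. The first lemma replaces properties (a) and (b) above.

\begin{lem}\label{semiconvexlem} For every continuous $\varphi$ and all $0<t \le 3$ we have $|\nabla P_t\varphi^*| \le C$ and $\nabla^2P_t\varphi^* \ge -CI$.
\end{lem}

\begin{proof} The functions $-\rho(\cdot,y)^2/2$ are uniformly Lipschitz and uniformly semiconvex in the charts of a fixed finite atlas \cite{CMS}, hence so is $\varphi^*$. After subtracting a constant, we may also assume $|\varphi^*| \le C$. By a partition of unity and mollification, $\varphi^*$ is a uniform limit of smooth functions $\psi$ with $|\nabla\psi| \le C$ and $\nabla^2\psi \ge -CI$. It suffices to prove the estimates for $w=P_t\psi$ with such a $\psi$.

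Let $\Delta$ act on tensors as the connection Laplacian. Commuting derivatives gives
\[ |(\partial_t-\Delta)\nabla w| \le C|\nabla w|, \qquad |(\partial_t-\Delta)\nabla^2w| \le C\left( |\nabla w|+|\nabla^2w| \right) . \]
For $t \le 3$ the function $E=|\nabla w|^2+t|\nabla^2w|^2$ therefore satisfies $(\partial_t-\Delta)E \le CE$, and the maximum principle gives $E \le C$. It follows that $|(\partial_t-\Delta)\nabla^2w| \le Ct^{-1/2}$. This bound is integrable at $t=0$, so the maximum principle for symmetric tensors yields $\nabla^2w \ge -CI$.
\end{proof}

The second lemma changes the reference measure. Its proof is a discrete form of the linear interpolation argument of Peyre \cite{PEY}.

\begin{lem}\label{baselem} Let $0<\varepsilon \le K$, and let $\tau$ be a signed measure. If $\nu$, $\nu'$, $\nu+\tau$ and $\nu'+\varepsilon\tau$ are probability measures and $\nu' \le K\nu$, then
\[ W_2(\nu+\tau,\nu) \le \frac{2\sqrt{K}}{\varepsilon}\, W_2(\nu'+\varepsilon\tau,\nu') . \]
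\end{lem}

\begin{proof} Let $a=1-\varepsilon/K$ and $\nu_n=\nu+(1-a^n)\tau$, so that $\nu_0=\nu$ and $\nu_n \to \nu+\tau$. We have $\nu_n \ge a^n\nu \ge a^n\nu'/K$. Transporting the part $a^n\nu'/K$ of $\nu_n$ to $a^n(\nu'+\varepsilon\tau)/K$ and leaving the rest in place produces $\nu_{n+1}$. Hence
\[ W_2(\nu_n,\nu_{n+1}) \le (a^n/K)^{1/2}\, W_2(\nu'+\varepsilon\tau,\nu') . \]
Sum over $n \ge 0$, and use $1-\sqrt a \ge (1-a)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generalthm}] Assume first that $\nu=\sigma$, and let $J_n=\int_n^{n+1}\Ent(P_t\mu) \dd t$. Choose $0<c<1$ with $p_1 \ge c$. Then $P_1$ is a convex combination, with weights $c$ and $1-c$, of the projection onto $\sigma$ and a Markov operator preserving $\sigma$. By convexity of entropy, $J_{n+1} \le (1-c)J_n$. Multiplying \eqref{evi} by $e^{-at}$ and integrating, we obtain
\[ W_2^2(\mu,\sigma) \ge 2e^{-a}J_0 \ge 2ce^{-a}J(\mu) . \]

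For the upper bound, let $\kappa$ bound the absolute value of the sectional curvature, and let $b=6d\kappa$. Given a continuous $\varphi$, set
\[ f_t=\delta e^{-bt}P_{3t}\varphi^*, \qquad u_t=e^{bt}Qf_t \qquad (0<t \le 1). \]
By Lemma \ref{semiconvexlem}, we can choose $0<\delta \le 1$ depending only on $M$ so that $\nabla^2f_t \ge -\frac13I$ and $\kappa|\nabla f_t|^2 \le 1/9$. Then $f_t$ is admissible for the pair $(1/3,\pi/3)$, and Lemma \ref{riccatilem} (ii) gives $D(x) \ge -\frac b2|\nabla f_t(x)|^2$. By \eqref{Qformula}, \eqref{pointwise} and \eqref{envelope},
\[ \begin{split} (\partial_t+\Delta)u_t(\Psi_t(x)) &= e^{bt}\left( \tfrac b2|\nabla f_t(x)|^2+D(x)-4g_t(\Psi_t(x)) \right) \\ &\ge -4e^{bt}g_t(\Psi_t(x)) . \end{split} \]
Also $\lim_{t \to 0}u_t \ge \delta\varphi$ and $u_1 \le \delta P_3\varphi^*$. The argument following \eqref{key} now gives $W_2^2(\mu,P_4\mu) \le 8e^b\delta^{-1}J_0$. Applying this to each $P_{4n}\mu$, we get
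\[ W_2(\mu,\sigma) \le \sum_{n=0}^\infty W_2(P_{4n}\mu,P_{4n+4}\mu) \le C\sum_{n=0}^\infty J_{4n}^{1/2} \le CJ(\mu)^{1/2} . \]

For general $\nu$, consider the probability measure $\mu'=\sigma+(\mu-\nu)/K$. Two applications of Lemma \ref{baselem}, with $\varepsilon=1/K$ and with $\varepsilon=K$, show that $W_2(\mu,\nu)$ and $W_2(\mu',\sigma)$ agree up to factors depending only on $K$. Let $\Phi(r)=r\log r-r+1$ and $w=P_t\mu-P_t\nu$. Then
\[ \Ent(P_t\mu')=\int \Phi\left( 1+\frac wK \right) \mathrm{d}\sigma, \qquad \Ent(P_t\mu \mid P_t\nu)=\int \Phi\left( 1+\frac{w}{P_t\nu} \right) P_t\nu \dd\sigma . \]
Here $K^{-1} \le P_t\nu \le K$, and $\Phi(1+u)$ is comparable to $|u|\log(1+|u|)$ on $[-1,\infty)$. The two entropies therefore also agree up to factors depending only on $K$. It remains to apply the case $\nu=\sigma$, or Theorem \ref{mainthm}, to $\mu'$.
\end{proof}

\section{Empirical measures and random walks}

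From now on $M$ is a normal homogeneous space. For the lower bounds we need to reverse \eqref{renyi} for a point mass, which can be done at the cost of doubling the time. The proof differentiates a norm with a varying exponent, as in Gross's proof of hypercontractivity \cite{GR}.

\begin{lem}\label{tracelem} For all $x \in M$ and $t>0$,
\[ \log Z(4t) \le \Ent(P_t\delta_x) \le \log Z(2t) . \]
\end{lem}

\begin{proof} The second inequality is \eqref{renyi}. For the first, write $p=p_s(x,\cdot)$ and $F(s,r)=\log\int p^r \dd\sigma$. The heat equation gives
\[ \partial_sF=-r(r-1)e^{-F}\int p^{r-2}|\nabla p|^2 \dd\sigma . \]
For $r>1$, apply \eqref{lsi} at time $s$ and at the point $x$ to $f=p^{r-1}$. After division by $e^F$ it reads
\[ (r-1)\partial_rF-F \le -\frac{s(r-1)}{r}\,\partial_sF . \]
With $s=rt$, this says that $r \mapsto F(rt,r)/(r-1)$ is nonincreasing. Since $F(\cdot,1)=0$, its limit as $r \to 1$ is $\partial_rF(t,1)=\Ent(P_t\delta_x)$. Its value at $r=2$ is $\log p_{4t}(x,x)=\log Z(4t)$.
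\end{proof}

Upper bounds for the entropy of a random mixture are familiar from the theory of channel resolvability \cite{HA}. We need an estimate in the opposite direction.

\begin{lem}\label{mixturelem} Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d.\ random variables with mean $1$, taking values in a compact subset of $(0,\infty)$. Let $S=N^{-1}\sum_{n=1}^N\xi_n$ and $H=\E(\xi\log\xi)$. Then
\[ \E(S\log S) \ge \frac12 \log\left( 1+\frac{e^H-1}{N} \right) . \]
\end{lem}

\begin{proof} For $r>0$ we have
\[ r\log r-r+1=\int_0^\infty \frac{e^{-sr}-e^{-s}+s(r-1)e^{-s}}{s^2} \dd s, \]
since both sides vanish to second order at $r=1$ and have second derivative $1/r$. The integrand is nonnegative, so every positive random variable $Y$ with mean $1$ satisfies
\[ \E(Y\log Y)=\int_0^\infty \frac{\E e^{-sY}-e^{-s}}{s^2} \dd s . \]
Let $\eta=1+(\xi-1)/N$. By Jensen's inequality, $a=\E e^{-s\xi/N}$ is at least $b=e^{-s/N}$. Hence
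\[ \E e^{-sS}-e^{-s}=a^N-b^N \ge Nb^{N-1}(a-b)=N\left( \E e^{-s\eta}-e^{-s} \right), \]
and so $\E(S\log S) \ge N\E(\eta\log\eta)$.

Next, with $c=1-1/N$ we have $\eta>c$ and
\[ 2N\eta\log\eta-\xi\log\eta=N(\eta+c)\log\eta . \]
The function $(r+c)\log r$ is convex for $r>c$ and vanishes at $r=1=\E\eta$. Therefore $N\E(\eta\log\eta) \ge \frac12\E(\xi\log\eta)$.

Finally, $\log\eta=\log(c+e^{\log\xi}/N)$ is a convex function of $\log\xi$. Jensen's inequality for the probability measure with density $\xi$ gives $\E(\xi\log\eta) \ge \log(c+e^H/N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{empiricalthm}] We start with the lower bound in (i). The density of $P_t\mu_N$ at a point $y$ is the average of the i.i.d.\ variables $\xi_n=p_t(X_n,y)$. These have mean $1$, and $\E(\xi_n\log\xi_n)=\Ent(P_t\delta_y) \ge \log Z(4t)$ by Lemma \ref{tracelem}. Applying Lemma \ref{mixturelem} and integrating over $y$, we find
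\[ \E\,\Ent(P_t\mu_N) \ge \frac12\log\left( 1+\frac{Z(4t)-1}{N} \right) . \]
Theorem \ref{mainthm} then gives $\E W_2^2(\mu_N,\sigma) \ge 2\E J(\mu_N) \ge \mathcal{L}(N)/4$.

By \eqref{logBE} and the concavity of the logarithm, the upper bounds will follow from
\begin{equation}\label{secondmoment}
\E\sum_{k=1}^\infty e^{-\lambda_kt}|\widehat{\mu_N}(k)|^2=\frac{1}{N^2}\sum_{m,n=1}^N \E\big( p_t(X_m,X_n)-1 \big) \le \frac{a}{N}\,(Z(t)-1)
\end{equation}
with $a=1$, $1+4B$ and $1+2B$, respectively. By \eqref{diagonal}, each of the $N$ terms with $m=n$ equals $Z(t)-1$. In case (i) the other terms vanish. In case (ii) they are at most $2\beta(X_m,X_n)(Z(t)-1)$, again by \eqref{diagonal}.

In case (iii), let $m<n$, and let $\nu=\nu_{m+1}*\cdots*\nu_n$ be the distribution of $X_m^{-1}X_n$. The invariance of the heat kernel gives
\[ \begin{split} \E\big( p_t(X_m,X_n)-1 \big) &= \iint \big( p_t(x,xy)-1 \big) \dd\sigma(x) \dd\nu(y) \\ &= \sum_{k=1}^\infty e^{-\lambda_kt}\langle \phi_k,T_\nu\phi_k \rangle \le q(\nu)(Z(t)-1) . \end{split} \]
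Summing over $m$ and $n$ proves \eqref{secondmoment} in all three cases.
\end{proof}

For a deterministic measure $\nu \ne \sigma$ on a group, the same computation gives $\sum_{k \ge 1}e^{-\lambda_kt}|\widehat{\nu}(k)|^2=\sum_{k \ge 1}e^{-\lambda_kt}\| T_\nu\phi_k \|^2$. Hence $W_2^2(\nu,\sigma) \le 12\mathcal{L}(q(\nu)^{-2})$, a version of the spectral gap estimate in \cite{BOR} with a universal constant.

\section{Quantization and diameter}

\begin{proof}[Proof of Theorem \ref{quantthm}] Let $\nu=\sum_i w_i\delta_{x_i}$ have at most $N$ atoms. Since $P_t\nu \ge w_ip_t(x_i,\cdot)$ for every $i$, Lemma \ref{tracelem} gives
\[ \Ent(P_t\nu) \ge \sum_i w_i\big( \Ent(P_t\delta_{x_i})+\log w_i \big) \ge \log\frac{Z(4t)}{N} . \]
Entropy is also nonnegative, so $W_2^2(\nu,\sigma) \ge 2J(\nu) \ge \mathcal{Q}(N)/2$. This is the first inequality. The second is obtained by sending each point of $M$ to a nearest center of an optimal covering.

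For the third, let $V(s)$ be the $\sigma$-measure of an open ball of radius $s$. Choose $T$ with $Z(2T)=2N$, and let $\mu_N$ be the empirical measure of $N$ independent uniform points. For $t \le T$ we have $Z(2t)/N \ge 2$, so \eqref{renyi} and \eqref{secondmoment} give
\[ \E\,\Ent(P_t\mu_N) \le \log\left( 1+\frac{Z(2t)}{N} \right) \le 2\log\frac{Z(2t)}{N} . \]
Theorem \ref{dispersionthm} and another application of \eqref{secondmoment} now yield
\[ \E W_2^2(\mu_N,P_{4T}\mu_N) \le 24\mathcal{Q}(N), \qquad \E\| P_{4T}\mu_N \|_{L^2(\sigma)}^2 \le 1+\frac{Z(8T)}{N} \le 3 . \]
Put $s=(48\mathcal{Q}(N))^{1/2}$, and let $\Omega$ be the union of the open balls of radius $s$ around the sample points. All mass of $P_{4T}\mu_N$ outside $\Omega$ has to travel at least $s$, so the first estimate implies $\E P_{4T}\mu_N(\Omega) \ge 1/2$. The second estimate and the Cauchy--Schwarz inequality give $\E P_{4T}\mu_N(\Omega) \le (3NV(s))^{1/2}$. Hence
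\[ V(s) \ge \frac{1}{12N} . \]

We claim that $r_N \le 24s$. This is clear if $\mathrm{diam}\,M \le 24s$. Otherwise, take $12$ points spaced $2s$ apart on a minimizing geodesic. The open balls of radius $s$ around them are disjoint and lie in a common ball of radius $12s$, so $V(12s) \ge 1/N$. A maximal set of points with mutual distances at least $24s$ therefore has at most $N$ elements, and the balls of radius $24s$ around these points cover $M$. Thus $r_N^2 \le 24^2\cdot48\,\mathcal{Q}(N)$.

Finally, $\mathcal{Q}(1)=\int_0^\infty \log Z(t) \dd t$ and $r_1 \le \mathrm{diam}\,M$, which gives the lower bound in \eqref{diameter}. By \eqref{logBE} and \eqref{diagonal}, every $x$ satisfies $W_2^2(\delta_x,\sigma) \le 12\mathcal{Q}(1)$, with $5$ in place of $12$ on flat tori. The upper bound in \eqref{diameter} follows from $\rho(x,y) \le W_2(\delta_x,\sigma)+W_2(\sigma,\delta_y)$.
\end{proof}

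The eigenvalues of $\R^d/\Lambda$ are the numbers $4\pi^2|\xi|^2$ with $\xi \in \Lambda^*$. The integral in \eqref{lattice} is therefore $4\pi\int_0^\infty\log Z(t) \dd t$, and \eqref{lattice} is a restatement of \eqref{diameter} for flat tori.

\end{document}
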